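# When Do Coordinates Recovered from Responses Improve Item Calibration? Minimax Rates for Spatial Item Response Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial item response models pool items that lie close together. When items have no coordinates, Huang and Ghosh (2025) compute them from the responses and then smooth difficulty over the resulting map. Their theory assumes known coordinates. We determine what any method can achieve when the coordinates are unknown. Suppose that $I$ respondents answer $J$ items in an unobserved $D$-dimensional space, that ability varies over this space with mean-square Hölder exponent $H$, and that difficulty has Hölder exponent $\nu$. If $\nu\le H$, no method improves on the single-item rate $I^{-1/2}$. If $\nu>H$ and the item pool is large enough, the minimax rate is
$$I^{-\bar\nu/(2H)}+(IJ)^{-\bar\nu/(4H+D)},\qquad \bar\nu=\min(\nu,2H).$$
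At $\nu=2H$, the second term is the classical rate for known coordinates. Beyond that point the rate stops improving, even for a constant difficulty surface. For every $\nu\ge H$, one polynomial-time estimator attains the minimax rate up to subpolynomial factors, without knowing $D$, $H$ or $\nu$.

**Keywords:** Item response theory · latent item geometry · local dependence · minimax rates · multidimensional scaling

## 1 Introduction

An item answered by $I$ respondents of known ability can be calibrated to within about $I^{-1/2}$. Spatial Item Response Theory (IRT) aims to do better by borrowing from neighboring items. Observed coordinates help because they bring in outside information. Coordinates computed from the responses bring in none, so it is unclear whether they can help at all.

### 1.1 Motivating Examples: Author Recognition and Large Item Banks

Huang and Ghosh (2025) analyze an Author Recognition Test in two stages. They locate the items by multidimensional scaling (MDS) of residual correlations, and then fit a Gaussian process to difficulty on that map. The fitted surface looks smooth, but their model predicts about as well as its competitors. The study has 321 respondents and at most 25 items per genre.

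A large item bank is different. Its questions can outnumber its respondents, and a respondent's knowledge can vary from subject to subject, from topic to topic, and within topics. Responses then carry information about item location at many scales. A test developer needs to know whether that information can replace additional respondents.

### 1.2 Current Challenges

The contraction theorem of Huang and Ghosh conditions on the true coordinates, and its rate is never below $I^{-1/2}$. It therefore leaves this question open. There are two obstacles to an answer.

First, an item is located by the same $I$ responses that calibrate it. An error in its location becomes an error in its difficulty.

Second, difficulty is an average of logits. Variation in the response probabilities that is too fine to detect still changes this average, because the logit is curved.

### 1.3 Our Contributions

First, we find the minimax rate for item difficulty when the geometry is unknown (Theorem 4.1). It has phase transitions at $\nu=H$ and $\nu=2H$, one for each obstacle. To our knowledge, this is the first proof that a geometry learned from the responses can improve the order of calibration error.

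Second, we give a necessary and sufficient condition for a polynomial improvement (Corollary 4.3). Its negative half applies to every embedding method and every prior.

Third, we give an adaptive estimator with an item-by-item guarantee that requires no coordinate system (Theorem 4.2).

Section 2 reviews earlier work, Section 3 defines the estimator, Section 4 states the results, and Section 5 discusses them. All proofs are in Appendix A.

## 2 Background

### 2.1 A Brief Review of Spatial IRT

The two-parameter logistic model sets $\operatorname{logit}\mathbb P(Y_{ij}=1)=\alpha_j\theta_i-\beta_j$. Huang and Ghosh (2025) center the abilities exactly and write $\beta_j=f(\mathbf s_j)+u_j$, with a smooth surface $f$ and a nugget $u_j$. For known $\mathbf s_j$ and no nugget, they prove contraction at the rate $(IJ)^{-\nu/(2\nu+D)}+I^{-1/2}+J^{-1/2}$, up to logarithms.

Residual correlations reveal a geometry only if respondents depart from this model in similar ways on nearby items. Testlet models (Bradlow et al., 1999) and latent space models (Jeon et al., 2021) describe such departures. We leave their form unspecified and control only their size at each distance.

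### 2.2 Learning Neighborhoods from Data

Zhang et al. (2017) find similar columns of a noisy matrix through inner products with other columns. Issartel (2021) estimates squared distances in this way, with stochastic error of order $I^{-1/2}$ in our notation. This resolves distances of order $I^{-1/4}$. Feng (2023) combines matching, sample splitting and local principal components. Li et al. (2025) and Huang et al. (2026) study distance recovery under other noise models.

The clustering literature shows that finer resolution is possible. Two clusters of $m$ columns at root-mean-square distance $R$ can be separated once $IR^2$ and $ImR^4$ are large (Ndaoud, 2022; Even et al., 2024).

These papers estimate distances, labels or matrix entries. Our target is one nonlinear functional of each column, to an accuracy below $I^{-1/2}$. Neighborhoods of radius $I^{-1/4}$ do not suffice for this, since pooling over them leaves a curvature bias of order $I^{-1/2}$.

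## 3 Our Proposed Method: Response-Geometry Pooling

**Model specification.** The responses $Y_{ij}\sim\operatorname{Bernoulli}(p_{ij})$ are independent, with
$$\operatorname{logit}p_{ij}=\eta_{ij}=w_{ij}-\beta_j,\qquad \sum_{i=1}^I w_{ij}=0 .\tag{3.1}$$
Here $w_{ij}$ is the ability of respondent $i$ on item $j$. The choice $w_{ij}=\alpha_j\theta_i$ gives the model of Section 2.1, with the same difficulty $\beta_j$.

Write $n=IJ$ and $\ell=\log n$. Let $\|\cdot\|_I$ and $\|\cdot\|_J$ be root-mean-square norms over respondents and items. The *response distance* between two items is $\rho(j,k)=\|p_{\cdot j}-p_{\cdot k}\|_I$.

**Sample splitting.** Split the respondents uniformly at random into $4\lceil\log_2I\rceil$ batches whose sizes differ by at most one. Form two halves with equally many batches. Each half supplies the neighborhoods used on the other.

**Local scaling.** This step takes a set $S$ of $m$ items, a radius $R$ and two batches. For a batch $\mathcal B$ and distinct $k,k'\in S$, put
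$$M_{kk'}=|\mathcal B|^{-1}\sum_{i\in\mathcal B}Y_{ik}Y_{ik'}.$$
Fill the diagonal by $M_{kk}=M_{kk'}+M_{kk''}-M_{k'k''}$, where $k',k''$ are the first two other items of $S$. Let $\widehat G=\Pi M\Pi$, where $\Pi$ is the centering matrix.

The two batches give $\widehat G_1$ and $\widehat G_2$. Keep the orthonormal eigenpairs $(\lambda_a,v_a)$ of $\widehat G_1$ with $\lambda_a\ge\tau:=mR^2/\ell$, and place item $k$ at
$$\mathbf z_k=\big(\lambda_a^{-1/2}v_a^\top\widehat G_2e_k\big)_a .\tag{3.2}$$

**Neighborhood refinement.** Fix a half and an item $j$. Start from $R=4$ and $\widehat\rho(k)=0$ for all $k$, and repeat the following steps.

1. Let $S=\{k:\widehat\rho(k)\le4R\}$ and $m=|S|$. Stop unless
$$\min\{IR^2,\ m,\ ImR^4\}\ge\ell^6 .\tag{3.3}$$
2. Apply local scaling to $(S,R)$ with two batches not yet used for item $j$.
3. For each $k$ with $\widehat\rho(k)\le2R$, replace $\widehat\rho(k)$ by $\|\mathbf z_k-\mathbf z_j\|$. Then halve $R$.

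Return the last pair $(S,R)$ that satisfied (3.3). For large $n$, the first condition in (3.3) stops the loop before the batches run out.

**Difficulty estimation.** For respondent $i$ and item $j$, take the set $S$ returned by the half that does not contain $i$. Let $N=S\setminus\{j\}$, let $m$ now denote $|N|$, and let $T_{ij}=\sum_{k\in N}Y_{ik}$. With the harmonic numbers $\psi(t)=\sum_{r=1}^t1/r$, define
$$\widehat\eta_{ij}=\psi(T_{ij})-\psi(m-T_{ij}),\qquad
\widehat\zeta_{ij}=(m+1)\left\{\frac{Y_{ij}}{T_{ij}+1}-\frac{1-Y_{ij}}{m-T_{ij}+1}\right\}.$$
The pooled and the item-specific estimates are
$$\beta^{\rm pool}_j=-\frac1I\sum_i\widehat\eta_{ij},\qquad \beta^{\rm item}_j=-\frac1I\sum_i(\widehat\eta_{ij}+\widehat\zeta_{ij}).$$
Let $\widehat R_j$ be the larger of the two radii returned for item $j$. The estimator $\widehat\beta_j$ is the point nearest to $\beta_j^{\rm pool}$ in the interval
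$$\beta^{\rm item}_j\pm\ell\,(I^{-1/2}+\widehat R_j^2).\tag{3.4}$$
The whole procedure needs $O(J\log I)$ eigendecompositions of order at most $J$.

**Distinction from existing approaches.** The neighborhood step is a tool built from familiar ideas: classical MDS, Nyström extension, removal of the noisy Gram diagonal (Abbe et al., 2022), and the local methods of Section 2.2. The estimation step addresses what is special to difficulty. A plug-in logit has bias of order $1/m$, which does not average out over respondents. Harmonic numbers, used for a similar purpose in entropy estimation (Grassberger, 2003), remove this bias. The interval (3.4) protects items that differ from their neighbors.

## 4 Theoretical Guarantees

### Assumptions

Fix an integer $D\ge1$, exponents $H,\nu\in(0,1]$ and a constant $A$. Let $\mathcal P$ be the class of arrays (3.1) that satisfy (A1)–(A4) for some unobserved $\mathbf s_1,\dots,\mathbf s_J\in[0,1]^D$.

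- **(A1)** *Bounded logits.* $|\eta_{ij}|\le A$.
- **(A2)** *Regular item geometry.* The counts $N_j(r)=\#\{k:\|\mathbf s_k-\mathbf s_j\|\le r\}$ satisfy $N_j(R)\le A(R/r)^DN_j(r)$ for $0<r\le R$.
- **(A3)** *Spatially varying ability.* $A^{-1}\|\mathbf s_j-\mathbf s_k\|^H\le\|w_{\cdot j}-w_{\cdot k}\|_I\le A\|\mathbf s_j-\mathbf s_k\|^H$.
- **(A4)** *Smooth difficulty.* $\beta_j=f(\mathbf s_j)+u_j$, where
$$|f(\mathbf s)-f(\mathbf t)|\le A\|\mathbf s-\mathbf t\|^\nu,\qquad |u_j-u_k|\le A(\ell/I)^{1/2}\|\mathbf s_j-\mathbf s_k\|^H.$$

All results are for sufficiently large $n$, subject to the following condition.

- **(A5)** *Joint growth.* $\min(I,J)\ge\ell^6$.

Assumption (A2) allows quasi-uniform designs, and also designs in which comparable testlets share quasi-uniform sites.

To interpret (A3) and (A4), let $\eta_{ij}=W_i(\mathbf s_j)-f(\mathbf s_j)$, where the $W_i$ are independent copies of a bounded, centered random field. Suppose its increments are sub-Gaussian, with both scale and standard deviation of order $\|\mathbf s-\mathbf t\|^H$. Bernstein's inequality then gives both assumptions with high probability, with $u_j=-I^{-1}\sum_iW_i(\mathbf s_j)$. Thus $u_j$ is the fluctuation caused by sampling a cohort. Linear loadings, as in multidimensional IRT, correspond to $H=1$. An exponential covariance corresponds to $H=1/2$.

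### Minimax rate under unknown item geometry

Put $d=D/H$ and $\gamma=\nu/H$, and define
$$\delta=I^{-1/2}+n^{-1/(4+d)}+J^{-1/d},\qquad
\varepsilon_{I,J}=\min\{I^{-1/2},\delta^{\gamma}\}+\delta^2 .$$

**Theorem 4.1 (Minimax rate for item difficulty).** *Let $A\ge A_0(D,H)$, a sufficiently large constant. There are $c,C>0$, depending only on $D,H,\nu,A$, such that the following hold.*

*(a) If $\nu\ge H$, the estimator of Section 3 satisfies*
$$\sup_{\mathcal P}\mathbb P\Big(\max_j|\widehat\beta_j-\beta_j|>\ell^{C}\varepsilon_{I,J}\Big)\le\frac1n .$$

*(b) If $\nu\le2H$, every estimator $\widetilde\beta$ satisfies*
$$\sup_{\mathcal P}\mathbb P\big(\|\widetilde\beta-\beta\|_J\ge c\,\varepsilon_{I,J}\big)\ge\frac18 .$$

*(c) If $\nu>2H$, the bound in (b) holds with $c$ replaced by $n^{-\kappa}$, for every fixed $\kappa>0$. It holds even on the subclass in which $f$ is constant.*

When $J\le I^{d/4}$, the rate is of order $J^{-2H/D}$, which is at least $I^{-1/2}$. When $J\ge I^{d/4}$,
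$$\varepsilon_{I,J}\asymp\begin{cases}
I^{-1/2}, & \nu\le H,\\[2pt]
\min\{I^{-1/2},\ I^{-\nu/(2H)}+n^{-\nu/(4H+D)}\}, & H<\nu\le2H,\\[2pt]
I^{-1}+n^{-2H/(4H+D)}, & \nu>2H.
\end{cases}$$

The quantity $\delta$ is the response distance below which items can be confused. Confusing them costs $\delta^\gamma$ in difficulty. Since $\delta\ge I^{-1/2}$, a gain requires $\gamma>1$. Rough ability helps in the way that a cusp helps to estimate a location parameter (Ibragimov & Has'minskii, 1981).

The term $\delta^2$ is the effect of unresolved variation on the average logit. Part (c) shows that no bias correction removes it.

The upper bound follows from a result without coordinates. Let $B(j,R)=\{k:\rho(j,k)\le R\}$ and $V_j(R)=|B(j,R)|$. Define
$$\delta_j=\min\{R:\ \min(IR^2,\,V_j(R),\,IR^4V_j(R))\ge\ell^6\},\qquad
\omega_j(R)=\max_{k\in B(j,R)}|\beta_k-\beta_j| .$$
By (A5), $\delta_j\le1$.

**Theorem 4.2 (Item-level guarantee).** *Assume (A1), (A5), and $V_j(2R)\le A'V_j(R)$ for a fixed $A'$ and all $j,R$. With probability at least $1-1/n$, every item satisfies*
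$$|\widehat\beta_j-\beta_j|\le\min\{\omega_j(12\delta_j),\ 2\ell I^{-1/2}\}+8\ell\delta_j^2 .$$

### When pooling helps

**Corollary 4.3.** *Let $A\ge A_0$ and $J\asymp I^a$ with $a>0$. Some estimator has error $O_P(I^{-1/2-\kappa})$ uniformly over $\mathcal P$, for some $\kappa>0$, if and only if*
$$\nu>H\qquad\text{and}\qquad a>\frac{4H+D}{2\min(\nu,2H)}-1 .$$

The next result gives a benchmark in the same model.

**Proposition 4.4 (Known coordinates).** *Let $\nu\ge H$ and $J^{-1/D}\le h\le1$. If the $\mathbf s_j$ are observed, some estimator has, with probability at least $1-1/n$, maximal error at most*
$$\ell^C\{h^\nu+I^{-1/2}h^H+(nh^D)^{-1/2}+J^{-2/d}\}.$$

For example, take $D=2$, $\nu=1$ and $J=I^2$. Theorem 4.1 gives the following rates.

| $H$ | $1$ | $3/4$ | $1/2$ | $2/5$ | $1/4$ |
|---|---|---|---|---|---|
| $\varepsilon_{I,J}$ | $I^{-1/2}$ | $I^{-3/5}$ | $I^{-3/4}$ | $I^{-2/3}$ | $I^{-1/2}$ |

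With known coordinates, $h=I^{-3/4}$ gives the rate $I^{-3/4}$ in each of the first four cases. Unknown coordinates therefore cost a power of $I$ on both sides of $H=\nu/2$.

**Remark 4.5.** When $\nu=1$, the lower bounds hold with $f$ affine. Smoothness beyond Lipschitz continuity does not improve the rate.

**Remark 4.6.** A posterior that contracts at a given rate yields a point estimator with that rate (Ghosal et al., 2000, Theorem 2.5). The lower bounds therefore also limit uniform posterior contraction, whether the coordinates are estimated first or given a prior.

## 5 Discussion

### 5.1 Implications for Psychometric Practice

A smooth-looking difficulty map does not show that pooling is useful. By Jensen's inequality, $|\beta_j-\beta_k|\le\|\eta_{\cdot j}-\eta_{\cdot k}\|_I$, so every test with bounded logits has difficulty that is Lipschitz in response distance. A gain in rate requires difficulty to be smoother than the respondents' own profiles.

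It also requires many items. The threshold in Corollary 4.3 is at least $D/2$, so a two-dimensional geometry needs more items than respondents. This is consistent with the comparable predictions that Huang and Ghosh report for their short tests, although our results are asymptotic.

### 5.2 Limitations and Future Directions

For $\nu<H$ we prove only the lower bound. For $\nu>2H$ the bounds match up to $n^{o(1)}$, and the lower bound uses the cohort term in (A4). The lower bounds are worst-case statements and use clustered designs. Particular designs or ability fields may allow faster rates.

The target is difficulty on the scale of the observed cohort, as in Huang and Ghosh. Difficulty in a population carries a further sampling error of order $I^{-1/2}$.

Unstructured discriminations can violate (A3). Theorem 4.2 still applies whenever its doubling condition holds, but we do not claim that it is sharp there. Finally, the logarithmic thresholds were chosen for the proofs, and we report no numerical study.

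## A Proofs

### Notation and the random split

Constants $c,C$ depend only on the fixed parameters and may change between lines. We use the Hoeffding, Bernstein and bounded-differences inequalities (Vershynin, 2018). Until the end of the proof of Theorem 4.2, we work under its assumptions.

Let $\rho_{\mathcal B}$ be the response distance computed on a batch $\mathcal B$. Every batch has at least $cI/\ell$ respondents.

**Lemma A.1.** *With probability at least $1-n^{-2}$, the split has the following property. For every batch $\mathcal B$, half $\mathcal I$, radius $R$ with $IR^2\ge\ell^6$, and pair with $\rho(j,k)\le12R$,*
$$|\rho_{\mathcal B}^2(j,k)-\rho^2(j,k)|+\Big|\frac1I\sum_{i\in\mathcal I}(\eta_{ik}-\eta_{ij})-\frac{|\mathcal I|}{I}(\beta_j-\beta_k)\Big|\le CR^2\ell^{-2}.$$

*Proof.* The variables $(p_{ij}-p_{ik})^2$ and $\eta_{ik}-\eta_{ij}$ are bounded, with mean square over $i$ at most $C\rho^2(j,k)$. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963, Theorem 4). With a union bound, it bounds both terms by $C\{\rho(j,k)\ell I^{-1/2}+\ell^2/I\}$. ∎

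We condition on such a split from now on.

### Neighborhoods

**Lemma A.2 (One scaling step).** *Let $(S,R)$ be nonrandom and satisfy (3.3), with $B(j,3R)\subseteq S\subseteq B(j,6R)$. With probability at least $1-n^{-3}$,*
$$\big|\|\mathbf z_k-\mathbf z_j\|-\rho(j,k)\big|\le R/8\qquad\text{for all }k\in B(j,8R/3).$$

*Proof.* Let $X=I^{-1/2}(p_{ik})_{i\le I,\,k\in S}\,\Pi$ and $G=X^\top X$. Then
$$\|X(e_k-e_{k'})\|=\rho(k,k'),\qquad G=-\tfrac12\Pi\big(\rho^2(k,k')\big)_{k,k'}\Pi,\qquad \operatorname{tr}G\le144mR^2.$$
Define $G_{\mathcal B}$ in the same way on a batch. By Lemma A.1, every entry of $G_{\mathcal B}-G$ is at most $CR^2\ell^{-2}$ in absolute value.

*Step 1: noise.* Let $Y_i,p_i\in\mathbb R^m$ be the rows restricted to $S$, and let $E_i=Y_i-p_i$. We can write
$$M=|\mathcal B|^{-1}\sum_{i\in\mathcal B}\{Y_iY_i^\top-\operatorname{Cov}(Y_i)\}+\Xi$$
with $\Xi$ diagonal. Each $\Xi_{kk}$ is an average of independent bounded variables, and
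$$\mathbb E\,\Xi_{kk}=-|\mathcal B|^{-1}\sum_{i\in\mathcal B}(p_{ik}-p_{ik'})(p_{ik}-p_{ik''})=O(R^2).$$
By Hoeffding's inequality and (3.3), with probability at least $1-n^{-4}$,
$$\|\Xi\|\le C(R^2+\ell I^{-1/2})\le C\sqrt m\,R^2\ell^{-2}.$$

For unit vectors $x,y\perp\mathbf 1$, we have $x^\top(\widehat G-G_{\mathcal B})y=x^\top\Xi y+Z(x,y)$, where
$$Z(x,y)=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}x^\top\{p_iE_i^\top+E_ip_i^\top+E_iE_i^\top-\mathbb E E_iE_i^\top\}y .$$
Each $x^\top E_i$ is sub-Gaussian with an absolute constant. Also $|\mathcal B|^{-1}\sum_i(x^\top p_i)^2=x^\top G_{\mathcal B}x\le CmR^2$. Apply Hoeffding's inequality to the linear terms and Bernstein's to the quadratic term. With probability at least $1-6e^{-t}$,
$$|Z(x,y)|\le C\{(1+\sqrt m\,R)(t\ell/I)^{1/2}+t\ell/I\}.\tag{A.1}$$

For the first batch, take $t=4m$ and a $1/4$-net of the unit sphere of $\mathbf 1^\perp$ with at most $9^m$ points. Combining the preceding bounds with (3.3) gives
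$$\|\widehat G_1-G\|\le CmR^2\ell^{-2}=:\epsilon\tau,\qquad\epsilon=C/\ell .\tag{A.2}$$
By Weyl's inequality, at most $2\operatorname{tr}G/\tau\le C\ell$ eigenpairs are kept. Their vectors are orthogonal to $\mathbf 1$ and independent of the second batch.

For the second batch, (A.1) with $t=C\ell$ and the bounds on $\Xi$ and $G_{\mathcal B}-G$ give
$$|v_a^\top(\widehat G_2-G)(e_k-e_j)|\le C\sqrt m\,R^2\ell^{-2}\qquad\text{for all }a,k.$$
Let $\Omega$ have rows $\lambda_a^{-1/2}v_a^\top$, and put $y=e_k-e_j$. It follows that
$$\|\mathbf z_k-\mathbf z_j-\Omega Gy\|\le C(\ell/\tau)^{1/2}\sqrt m\,R^2\ell^{-2}=CR/\ell .\tag{A.3}$$

*Step 2: distortion.* Since $\Omega\widehat G_1\Omega^\top$ is the identity and $\|\Omega\|^2\le1/\tau$, (A.2) gives $\|\Omega X^\top\|^2\le1+\epsilon$. Hence
$$\|\Omega Gx\|\le(1+\epsilon)\|Xx\|\qquad\text{for all }x.\tag{A.4}$$

For the reverse bound, let $r=R/100$. The balls $B(k,r)$ and $B(j,r)$ lie in $S$. By doubling, each has at least $cm$ items. Let $\bar y$ be the uniform probability vector on the first ball minus that on the second. Then $\|X(y-\bar y)\|\le2r$ and $\tau\|\bar y\|^2\le CR^2/\ell$. The discarded eigenvalues are below $\tau$, so
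$$\|\Omega\widehat G_1\bar y\|^2\ge\bar y^\top\widehat G_1\bar y-\tau\|\bar y\|^2\ge\|X\bar y\|^2-2\tau\|\bar y\|^2 .$$
Moreover, $\|\Omega(\widehat G_1-G)\bar y\|\le\epsilon\sqrt\tau\|\bar y\|$. Applying (A.4) to $y-\bar y$, we obtain
$$\|\Omega Gy\|\ge\rho(j,k)-5r-CR\ell^{-1/2}.$$
This bound, (A.3), and (A.4) with $x=y$ prove the lemma. ∎

**Lemma A.3.** *With probability at least $1-n^{-2}$, every pair $(S,R)$ returned for an item $j$ satisfies (3.3), $S\subseteq B(j,6R)$ and $R<2\delta_j$.*

*Proof.* We show that at the start of every round,
$$|\widehat\rho(k)-\rho(j,k)|\le\tfrac14\max\{R,\rho(j,k)\}\qquad\text{for all }k.\tag{A.5}$$
This holds initially because $\rho\le1$.

Suppose (A.5) holds. Then $B(j,3R)\subseteq S\subseteq B(j,6R)$, and $S$ is independent of the two fresh batches. If $\widehat\rho(k)\le2R$, then $\rho(j,k)\le8R/3$, and Lemma A.2 gives a new error of at most $R/8$. If $\widehat\rho(k)>2R$, then $\rho(j,k)>R$, and the old error is at most $\rho(j,k)/4$. So (A.5) holds in the next round. There are at most $2J\lceil\log_2I\rceil\le n$ rounds over all items and both halves, which gives the probability bound.

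The first round satisfies (3.3) by (A5). Every round with $R\ge\delta_j$ also satisfies it, because $m\ge V_j(R)$. Hence the returned radius has $R/2<\delta_j$. ∎

### Estimating an average of logits

By (A1), all probabilities lie in $[p_*,1-p_*]$ for a constant $p_*>0$.

**Lemma A.4.** *Let $T$ be a sum of $m$ independent Bernoulli variables whose probabilities $p_k\in[p_*,1-p_*]$ have mean $q$ and empirical variance $v$. Then*
$$\mathbb E\psi(T)=\psi(m)+\log q+O(v+e^{-cm}),\qquad\mathbb E\frac{m+1}{T+1}=\frac1q+O(v+e^{-cm}).$$

*Proof.* For $x\in[0,1]$, let $\varphi(x)=\mathbb E(1-x)^T=\prod_k(1-p_kx)$. Taylor expansion of the concave function $p\mapsto\log(1-px)$ about $q$ gives
$$0\le m\log(1-qx)-\log\varphi(x)\le Cmx^2v.$$
Therefore $0\le(1-qx)^m-\varphi(x)\le Cmx^2v\,e^{-p_*mx}$. We also have
$$\mathbb E\psi(T)=\int_0^1\frac{1-\varphi(x)}x\,dx,\qquad\mathbb E\frac{m+1}{T+1}=(m+1)\int_0^1\varphi(x)\,dx .$$
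Replacing $\varphi(x)$ by $(1-qx)^m$ changes each expression by $O(v/m)$. The first then equals
$$\psi(m)-\int_q^1\frac{1-(1-y)^m}{y}\,dy=\psi(m)+\log q+O(e^{-cm}).$$
The second equals $\{1-(1-q)^{m+1}\}/q$. ∎

**Proof of Theorem 4.2.** Fix $j$ and a half $\mathcal I$. Condition on the other half, and suppose that it returns $(S,R)$ as in Lemma A.3. Put
$$q_i=\frac1m\sum_{k\in N}p_{ik},\qquad \bar v_i=\frac1m\sum_{k\in N}(p_{ik}-p_{ij})^2.$$
Then $I^{-1}\sum_i\bar v_i\le36R^2$. Also $\bar v_i$ bounds both $(q_i-p_{ij})^2$ and the empirical variance of $(p_{ik})_{k\in N}$.

Apply Lemma A.4 to $T_{ij}$ and to $m-T_{ij}$. Since $Y_{ij}$ is independent of $T_{ij}$, Taylor expansion of the logit about $q_i$ gives, up to errors $O(\bar v_i+e^{-cm})$,
$$\mathbb E\widehat\eta_{ij}\approx\operatorname{logit}q_i\approx\frac1m\sum_{k\in N}\eta_{ik},\qquad
\mathbb E(\widehat\eta_{ij}+\widehat\zeta_{ij})\approx\operatorname{logit}q_i+\frac{p_{ij}-q_i}{q_i(1-q_i)}\approx\eta_{ij}.\tag{A.6}$$

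To control fluctuations, clip $T_{ij}$ to the integers in $[p_*m/2,\ m-p_*m/2]$. This changes $T_{ij}$ with probability at most $2e^{-cm}$ and changes the expectations by $O(me^{-cm})$. Both effects are smaller than any power of $n$, because $m\ge\ell^6-1$.

After clipping, one response changes $\widehat\eta_{ij}$ by at most $C/m$, and $|\widehat\zeta_{ij}|\le C$. So with probability at least $1-n^{-3}$,
$$\Big|\frac1I\sum_{i\in\mathcal I}(\widehat\eta_{ij}-\mathbb E\widehat\eta_{ij})\Big|\le C\sqrt{\frac{\ell}{Im}}\le CR^2,\qquad
\Big|\frac1I\sum_{i\in\mathcal I}(\widehat\zeta_{ij}-\mathbb E\widehat\zeta_{ij})\Big|\le C\sqrt{\frac\ell I}.$$
With (A.6) and Lemma A.1, this gives
$$\Big|\frac1I\sum_{i\in\mathcal I}(\widehat\eta_{ij}-\eta_{ij})\Big|\le\frac{|\mathcal I|}I\,\omega_j(6R)+CR^2 .$$
Now add the two halves and use $I^{-1}\sum_i\eta_{ij}=-\beta_j$. A union bound gives, for all $j$,
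$$|\beta_j^{\rm pool}-\beta_j|\le\omega_j(12\delta_j)+C\widehat R_j^2,\qquad|\beta_j^{\rm item}-\beta_j|\le C\{(\ell/I)^{1/2}+\widehat R_j^2\}.$$
For large $n$, the interval (3.4) therefore contains $\beta_j$. The error of $\widehat\beta_j$ is then at most the error of $\beta_j^{\rm pool}$, and at most the length of the interval. Since $\widehat R_j<2\delta_j$, the theorem follows. ∎

**Proof of Theorem 4.1(a).** Centering gives
$$\|\eta_{\cdot j}-\eta_{\cdot k}\|_I^2=\|w_{\cdot j}-w_{\cdot k}\|_I^2+(\beta_j-\beta_k)^2.$$
Since $\nu\ge H$, the assumptions imply $\rho(j,k)\asymp\|\mathbf s_j-\mathbf s_k\|^H$. Then (A2) gives the doubling condition and $V_j(R)\ge cJR^d$ for $R\le1$. Thus $\delta_j\le\ell^C\delta$. By (A4) and $I\delta_j^2\ge\ell^6$, we have $\omega_j(12\delta_j)\le C(\delta_j^\gamma+\delta_j^2)$. Apply Theorem 4.2. ∎

**Proof of Proposition 4.4.** Let $h_0=C(\ell^6/J)^{1/D}$. Partition the items into the Voronoi cells of a maximal $h_0$-separated set of item locations. Each cell has diameter at most $2h_0$ and, by (A2), at least $\ell^6$ items.

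Form the pooled estimate with $N$ equal to a cell. As in (A.6), its mean is the average difficulty of the cell plus $O(h_0^{2H})$. Average these estimates, weighted by cell size, over the cells that contain an item within distance $h$ of $\mathbf s_j$. These cells hold at least $cJh^D$ items, all within $h+2h_0$ of $\mathbf s_j$. Assumption (A4) bounds the smoothing bias. After clipping, the bounded-differences inequality bounds the fluctuation by $C\{\ell/(nh^D)\}^{1/2}$. ∎

### A common construction for the lower bounds

Call an error $e$ *unavoidable* if every estimator satisfies $\sup_{\mathcal P}\mathbb P(\|\widetilde\beta-\beta\|_J\ge e)\ge1/8$.

For an integer $Q$, put
$$h=1/Q,\qquad b=h^H,\qquad m=Jh^D=Jb^d\ge1.$$
Any small value of $b$ can be obtained within a factor of two. Divide the cube into $Q^D$ congruent cubes with centers $\mathbf c_g$, and divide the items into corresponding groups of size $\lfloor m\rfloor$ or $\lceil m\rceil$. An item $j$ in group $g$ is placed at $\mathbf s_j=\mathbf c_g+hx_je_1$, where $|x_j|\le1/3$ will be specified. For items in different groups, $\|\mathbf s_j-\mathbf s_k\|\asymp\|\mathbf c_g-\mathbf c_{g'}\|\ge h$.

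Assouad's (1983) embedding theorem gives a map $\Phi:[0,1]^D\to[-1,1]^{N_0}$ with $\|\Phi(\mathbf s)-\Phi(\mathbf t)\|\asymp\|\mathbf s-\mathbf t\|^H$. The dimension and the constants depend only on $D$ and $H$. For $H=1$, take the identity.

Assign $\lfloor I/(4N_0)\rfloor$ *anchor* respondents to each of the $2N_0$ profiles $g\mapsto\pm\Phi_a(\mathbf c_g)$. The remaining $I_0\ge I/2$ respondents are *free*. In every construction, the logits in column $j$ equal a constant, plus these profiles for the anchors, plus $O(b)$ for the free respondents.

Such an array satisfies (A3) for items in different groups. The upper bound is immediate. The lower bound holds because the anchor profiles sum to zero, so subtracting a constant cannot reduce the norm of their difference. All constants needed for membership in $\mathcal P$ below depend only on $D$ and $H$, and they determine $A_0$.

### The cost of confusing items

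**Lemma A.5.** *There is $c_0>0$ such that $\Delta/4$ is unavoidable whenever $m\ge2$,*
$$\Delta\le\max\{b^\gamma,\ bI^{-1/2}\}\qquad\text{and}\qquad I\Delta^2+\min\{Ib^2,\ nb^{4+d}\}\le c_0 .$$
*If $\Delta\le bI^{-1/2}$, this holds with $f=0$.*

*Proof.* Pair the items within each group. Give each pair the labels $(z,-z)$, with independent uniform signs $z$. An unpaired item has label $1$. Set $x_j=z_j/4$ and $\beta_j=\Delta z_j$.

Pair the free respondents as well. On group $g$, the two members of a pair have $w_{ij}=bUz_j$ and $w_{ij}=-bUz_j$. Here $U$ is a uniform sign, drawn independently for each respondent pair and group. An unpaired free respondent has $w_{ij}=0$. For anchors, $w_{ij}$ is the assigned profile.

The columns of $w$ are exactly centered, and (A1) and (A3) hold. Each label occupies at least a third of its group, so (A2) holds. Items with different labels are at least $h/2$ apart. If $\Delta\le b^\gamma=h^\nu$, then $\beta$ is $\nu$-Hölder on the design and extends to the cube with the same constant, so (A4) holds with $u=0$. If $\Delta\le bI^{-1/2}$, then (A4) holds with $f=0$.

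Fix one item pair and reveal all other labels. We bound the Kullback–Leibler divergence between the laws of $Y$ for $z=1$ and $z=-1$. Only the group containing this pair matters. Each anchor or unpaired respondent contributes at most $C\Delta^2$.

For a free pair, let $O$ be its responses to the other items of the group. The laws $P_\pm$ of $O$ given $U=\pm1$ do not depend on $z$. The posterior mean $\pi=\mathbb E(U\mid O)$ satisfies $|\pi|\le1$ and
$$\mathbb E\pi^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\mathrm{KL}(P_+,P_-)\le Cmb^2 .$$

Given $U$ and $z$, the four responses to the fixed item pair have a mass function $\Gamma(bUz,\Delta z)$, where $\Gamma$ is Lipschitz and bounded below. Given $O$ and $z$, their mass function is
$$\tfrac12\{\Gamma(b,\Delta z)+\Gamma(-b,\Delta z)\}+\tfrac12\pi z\{\Gamma(b,\Delta z)-\Gamma(-b,\Delta z)\}.$$
Changing $z$ changes this by $O(\Delta+|\pi|b)$, so the conditional divergence is $O(\Delta^2+\pi^2b^2)$. By the chain rule and independence across respondent pairs, the total divergence is at most
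$$CI\{\Delta^2+b^2\min(1,mb^2)\}\le Cc_0\le\tfrac12$$
for small $c_0$.

By Pinsker's inequality, the sign of $\widetilde\beta_j$ is wrong with probability at least $1/4$ for every paired item. Hence, with probability at least $1/8$, it is wrong for at least an eighth of the paired items. At least $2J/3$ items are paired, so on this event $\|\widetilde\beta-\beta\|_J^2\ge\Delta^2/12$. ∎

When $\nu=1$ and $\Delta\le h$, we may instead use $f(\mathbf s)=4\Delta s_1/h$. This adds a known bounded constant to the difficulties in each group and leaves the argument unchanged. The remaining constructions have constant $f$, so Remark 4.5 follows.

### The cost of unresolved variation

Let $p_0=3/4$ and $\eta_0=\operatorname{logit}p_0$, and note that $\operatorname{logit}''(p_0)>0$. Give the anchors the logits $\eta_0\pm\Phi_a(\mathbf c_g)$. Give the free respondents the probabilities $p_{ij}=p_0+b\xi_{ij}$.

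**Lemma A.6.** *Fix offsets $x_j$ for which (A2) holds. Suppose the rows of $\xi$ are independent and identically distributed. Suppose each $\xi_{ij}$ is centered, is bounded by $C_1$, and has a law that does not depend on $j$. Within each group, assume*
$$|\xi_{ij}-\xi_{ik}|\le C_1|x_j-x_k|^H,\qquad\mathbb E(\xi_{ij}-\xi_{ik})^2\ge|x_j-x_k|^{2H}/C_1 ,$$
*where $C_1=C_1(H)$. If $b\to0$ and $b\ge\ell I^{-1/2}$, then with probability tending to one the array lies in $\mathcal P$ with constant $f$, and uniformly in $j$,*
$$\beta_j=-\eta_0-\frac{I_0}{2I}\operatorname{logit}''(p_0)\,b^2\,\mathbb E\xi_{ij}^2+o(b^2).$$

*Proof.* For a free respondent and any two items, $\eta_{ij}-\eta_{ik}$ has mean zero and is bounded by $C\|\mathbf s_j-\mathbf s_k\|^H$. The anchors contribute nothing to $\beta_j-\beta_k$. Hoeffding's inequality and a union bound give
$$|\beta_j-\beta_k|\le C(\ell/I)^{1/2}\|\mathbf s_j-\mathbf s_k\|^H,$$
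which is (A4) with constant $f$.

For items in the same group, Hoeffding's inequality for the squared differences gives $\|\eta_{\cdot j}-\eta_{\cdot k}\|_I^2\asymp\|\mathbf s_j-\mathbf s_k\|^{2H}$. The failure probability is at most $J^2e^{-cI}$. Subtracting the negligible term $(\beta_j-\beta_k)^2$ gives (A3).

Finally, $\max_j|\beta_j-\mathbb E\beta_j|\le Cb(\ell/I)^{1/2}=o(b^2)$ with probability tending to one. A second-order expansion of the logit gives $\mathbb E\beta_j$ with remainder $O(b^3)$. ∎

We now construct two priors that have different values of $\mathbb E\xi_{ij}^2$ and give almost the same law of $Y$. The argument combines moment matching (Lepski et al., 1999) with an orthogonal subgraph expansion (Janson, 1994).

**Lemma A.7.** *(i) If $J^{-1/d}\ge\ell I^{-1/2}$, then $cJ^{-2/d}$ is unavoidable.*

*(ii) Fix $\kappa>0$. If $b\ge\ell I^{-1/2}$, $m\ge\ell^2$ and $nb^{4+d}\le n^{-\kappa}$, then $c_\kappa b^2$ is unavoidable, for some $c_\kappa>0$.*

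*Both statements hold with constant $f$.*

*Proof.* It suffices to find two priors covered by Lemma A.6 whose values of $\mathbb E\xi_{ij}^2$ differ by a fixed amount, and whose laws of $Y$ are at total variation distance $o(1)$. The two priors then concentrate $\beta$ near constant vectors at distance of order $b^2$. An estimator with error below a quarter of that distance identifies the prior. So under one of the priors it has a larger error with probability at least $1/2-o(1)$.

(i) Take $Q=\lfloor J^{1/D}\rfloor$. Then $J^{-1/d}\le b\le2J^{-1/d}$, and each group has one or two items. Give the items of a group distinct offsets in $\{\pm1/4\}$. Let the $\xi_{ij}$ be independent, uniform on $\{\pm1\}$ under the first prior and on $\{\pm2\}$ under the second. Under both priors the free responses are independent $\operatorname{Bernoulli}(p_0)$ variables, so the laws of $Y$ are equal.

(ii) *The priors.* Fix an integer $K\ge\max(2,4/\kappa)$, and let $t_r=4^{-2Hr}$ for $r\le K$. The map from $(t_r)$ to the power sums $(\sum_rt_r^k)_{k=1}^K$ has an invertible Jacobian at this point, by the Vandermonde determinant. So there are $t_r'\in[t_r/2,2t_r]$ with
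$$\sum_rt_r'\ne\sum_rt_r,\qquad\sum_r(t_r')^k=\sum_rt_r^k\quad(k=2,\dots,K).\tag{A.7}$$
Independently in each group, draw independent uniform signs $U_{ir}$ and $Z_{jr}$, and set
$$x_j=\sum_{r=1}^K4^{-r}Z_{jr},\qquad\xi_{ij}=\sum_{r=1}^K\sqrt{t_r}\,U_{ir}Z_{jr}.$$
The second prior uses $t'$ in place of $t$. Since $\mathbb E\xi_{ij}^2=\sum_rt_r$, the second moments differ.

Suppose $Z_j$ and $Z_k$ first differ in position $r$. Then, conditionally on $Z$,
$$|x_j-x_k|\asymp4^{-r},\qquad|\xi_{ij}-\xi_{ik}|\le C4^{-Hr},\qquad\mathbb E(\xi_{ij}-\xi_{ik})^2\ge2\cdot4^{-2Hr}.$$
Since $m\ge\ell^2$, with probability tending to one every label in $\{\pm1\}^K$ occurs in every group within a factor of two of its expected count. On this event,
$$N_j(hy)\asymp m\max(y,4^{-K})^{1/2}\quad(y\le1),\qquad N_j(hy)\asymp m\min(y,Q)^D\quad(y\ge1).$$
These estimates imply (A2). Thus Lemma A.6 applies conditionally on $Z$, with constants that do not depend on $K$.

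*Low-order terms cancel.* The anchors have the same law under both priors, and the groups are independent. Consider the free responses in one group. Put $\sigma_0^2=p_0(1-p_0)$ and $\chi_{ij}=(Y_{ij}-p_0)/\sigma_0$. The density of these responses relative to independent $\operatorname{Bernoulli}(p_0)$ variables is
$$L_t=\mathbb E_\xi\prod_{i,j}\Big(1+\frac b{\sigma_0}\xi_{ij}\chi_{ij}\Big)=\sum_F\Big(\frac b{\sigma_0}\Big)^{|F|}\mu_t(F)\prod_{(i,j)\in F}\chi_{ij}.$$
Here $F$ ranges over sets of respondent-item pairs, viewed as simple bipartite graphs, and $\mu_t(F)=\mathbb E\prod_{(i,j)\in F}\xi_{ij}$. The products of the $\chi_{ij}$ are orthonormal under the reference law.

Expanding each $\xi_{ij}$ gives $\mu_t(F)=\sum\prod_rt_r^{|F_r|/2}$. The sum runs over ordered partitions of $F$ into $K$ possibly empty graphs $F_r$ in which every degree is even. A nonempty simple bipartite graph with even degrees has an even number of edges, and has at least four. Therefore $\mu_t(F)$ is either zero or a symmetric polynomial of degree $|F|/2$ in which no $t_r$ has exponent exactly one.

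Such a polynomial is a linear combination of sums $\sum t_{r_1}^{k_1}\cdots t_{r_s}^{k_s}$ over distinct indices, with every $k_i\ge2$. By inclusion-exclusion over coinciding indices, it is a polynomial in the power sums of orders $2,\dots,|F|/2$. Hence (A.7) gives
$$\mu_t(F)=\mu_{t'}(F)\qquad\text{whenever }|F|\le2K.$$

*High-order terms are small.* Let $\widetilde\xi$ be an independent copy of $\xi$, and let $s=\sum_r\sqrt{t_r}\le C$. For $0<y\le s^{-2}$,
$$\sum_Fy^{|F|}\mu_t(F)^2=\mathbb E\prod_{i,j}(1+y\xi_{ij}\widetilde\xi_{ij})\le\mathbb E\exp\Big\{y\sum_{r,r'}\sqrt{t_rt_{r'}}\Big(\sum_iU_{ir}\widetilde U_{ir'}\Big)\Big(\sum_jZ_{jr}\widetilde Z_{jr'}\Big)\Big\}.$$
Apply Jensen's inequality with weights $\sqrt{t_rt_{r'}}/s^2$. The right side is then at most $\mathbb E\exp(ys^2\mathcal U\mathcal Z)$, where $\mathcal U$ and $\mathcal Z$ are independent sums of at most $I$ and $2m$ independent signs. For $y=c(Im)^{-1/2}$ with $c$ small,
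$$\mathbb E\exp(ys^2\mathcal U\mathcal Z)\le\mathbb E\exp(y^2s^4I\mathcal Z^2/2)\le(1-2y^2s^4Im)^{-1/2}\le2 .$$
The same bound holds for $t'$. Since $Imb^4=nb^{4+d}\le n^{-\kappa}$, orthonormality gives
$$\|L_t-L_{t'}\|_2^2=\sum_{|F|>2K}\Big(\frac{b^2}{\sigma_0^2}\Big)^{|F|}\{\mu_t(F)-\mu_{t'}(F)\}^2\le8\Big(\frac{b^2}{\sigma_0^2y}\Big)^{2K}\le8(Cn^{-\kappa})^K\le C_\kappa n^{-4}.$$
There are at most $J$ groups, so the total variation distance between the two laws of $Y$ is $O(Jn^{-2})=o(1)$. ∎

### Completing the lower bounds

**Proof of Theorem 4.1(b) and (c).** Put $\delta_0=\max\{I^{-1/2},n^{-1/(4+d)}\}$. Choose a small constant $c_1$, and then a large constant $C_2$.

*Case 1: $\delta_0<C_2J^{-1/d}$.* Here $\delta\asymp J^{-1/d}$. The inequality $n^{-1/(4+d)}<C_2J^{-1/d}$ gives $J^{-1/d}\ge cI^{-1/4}$. Hence $\varepsilon_{I,J}\asymp J^{-2/d}$, and (A5) gives $J^{-1/d}\ge\ell I^{-1/2}$. Lemma A.7(i) proves both claims.

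*Case 2: $\delta_0\ge C_2J^{-1/d}$.* Here $\delta\asymp\delta_0$. Also $\delta_0^2\le I^{-1/2}$, because either $\delta_0=I^{-1/2}$ or $I\delta_0^4=1/(J\delta_0^d)\le1$. Choose $b\in[c_1\delta_0/2,\ c_1\delta_0]$. Then $m\ge2$ and $\min\{Ib^2,nb^{4+d}\}\le c_1^2$.

If $\gamma\le2$, then $\varepsilon_{I,J}\asymp\min\{I^{-1/2},\delta_0^\gamma\}$. Lemma A.5 with $\Delta=\min\{c_1I^{-1/2},b^\gamma\}$ proves (b).

If $\gamma>2$, then $\varepsilon_{I,J}\asymp\delta_0^2$. Fix $\kappa>0$. If $\delta_0\le n^\kappa I^{-1/2}$, Lemma A.5 with $\Delta=bI^{-1/2}$ shows that $cn^{-\kappa}\delta_0^2$ is unavoidable.

Otherwise $\delta_0=n^{-1/(4+d)}>n^\kappa I^{-1/2}$. Choose a new $b\in[n^{-\kappa/2}\delta_0/2,\ n^{-\kappa/2}\delta_0]$. Then $b\ge\ell^3I^{-1/2}$ and $nb^{4+d}\le n^{-\kappa}$. There are two possibilities.

- If $Jb^d\ge\ell^2$, Lemma A.7(ii) shows that $c_\kappa b^2$ is unavoidable.
- If $Jb^d<\ell^2$, then $J^{-1/d}\ge b\ell^{-2}$, because $d\ge1$. Lemma A.7(i) shows that $cb^2\ell^{-4}$ is unavoidable.

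In every case, $n^{-2\kappa}\varepsilon_{I,J}$ is unavoidable for large $n$, with $f$ constant. Since $\kappa$ is arbitrary, (c) follows. ∎

**Proof of Corollary 4.3.** By Theorem 4.1, a polynomial improvement exists exactly when $\varepsilon_{I,J}$ is polynomially smaller than $I^{-1/2}$. With $\bar\gamma=\min(\gamma,2)$, this means that $\delta^{\bar\gamma}$ is polynomially smaller than $I^{-1/2}$. The three terms of $\delta$ give the conditions
$$\bar\gamma>1,\qquad a>\frac{4+d}{2\bar\gamma}-1,\qquad a>\frac d{2\bar\gamma}.$$
The second implies the third, because $\bar\gamma\le2$. Substituting $d=D/H$ and $\gamma=\nu/H$ completes the proof. ∎
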